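# How Much Does Randomised Truncation Save? Matching Bounds for Gaussian Data over All Orthonormal Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated diffusion sampler generates a few coordinates and fills the others with noise. Consider Gaussian data with eigenvalues of order $i^{-\beta}$, of which $k$ exceed the noise level. Karimian, Mohades and Lederer showed that a fixed retained subspace needs dimension of order $k(k/\varepsilon^2)^{1/(2\beta-1)}$ to come within total variation $\varepsilon$ of the smoothed data. We determine how far this count falls when the retained coordinates may change from one sample to the next. For $\beta>3/4$, small $\varepsilon$ and large enough ambient dimension, the answer is of order $k(k/\varepsilon^2)^{1/(4\beta-1)}$. We also find the order for $1/2<\beta\le3/4$, where it takes a different form. These rates follow from a formula that gives the optimal trade-off, up to universal constants, for every Gaussian covariance. The lower bound holds in every orthonormal basis, for every rule of selecting and generating coordinates, and for all data of bounded kurtosis.

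## 1 Introduction

A diffusion model is cheaper to run on fewer coordinates. Images have decaying spectra in principal-component, Fourier and wavelet bases, so it is natural to generate the leading coefficients and let noise stand in for the rest.

Karimian, Mohades and Lederer (2026), henceforth KML, computed the price of doing so for Gaussian data. The error is governed by the Euclidean norm of the discarded signal-to-noise ratios. Under a power law, this forces the sampler to keep many directions that lie far below the noise level, however well it samples them.

Their lower bound assumes that the same directions are discarded in every sample. A sampler could instead generate a weak coordinate occasionally, with a correspondingly larger variance. Its output would then have the right variance in that coordinate, and the first discrepancy would appear in the fourth moment. We ask how much this saves, and whether dependent selections, non-Gaussian coefficients or another orthonormal basis can save more.

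**Contributions.**

- **The cost of sparse truncation.** Let $x_i$ be the signal-to-noise ratios and $t\in(0,1]$ a price per retained coordinate. For Gaussian data with any covariance, the least value of $(\text{error})^2+t\cdot(\text{expected number retained})$ is of order
$$\min\Bigl\{1,\ \sum_i\min\{t,\ t^{2/3}x_i^{4/3},\ x_i^2\}\Bigr\}.$$
The lower bound covers all orthonormal bases and needs only bounded kurtosis (Theorem 1).
- **The number of directions.** For Gaussian power laws in large dimension we obtain matching bounds for every $\beta>1/2$, with a transition at $\beta=3/4$ (Theorem 2). At $\beta=1$ and fixed resolution, the count falls from $\varepsilon^{-2}$ to $\varepsilon^{-2/3}$.
- **The role of each hypothesis.** The rates persist for independent non-Gaussian components with bounded standardised eighth moments. For Gaussian data at constant accuracy, a mixture of a few subspaces cannot attain them. An overcomplete dictionary can beat them when $\beta>1$ (Section 5).

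**Related work.** The fixed-subspace bounds of KML rest on the comparison of two Gaussians by Devroye, Mehrabian and Reddad (2018). Our outputs are arbitrary Gaussian location mixtures, so that comparison does not apply. Doss et al. (2023) relate Hellinger distance to moment tensors for mixtures with boundedly many bounded atoms. Our Lemma 1 treats only nonnegative forms, but it works in total variation and allows any mixing law.

The closest precedent for the fourth-moment effect is sparse signal detection with unknown noise variance. Carpentier and Verzelen (2019) found the critical energy $(K\sqrt d)^{1/2}$ for $K$-sparse signals with $\sqrt d<K\le cd$. Theorem 1 has this scaling for a flat spectrum at constant error. It adds arbitrary covariances, arbitrarily small errors and optimisation over the basis.

Our sampler keeps large coordinates, draws intermediate ones at random and drops small ones. The same pattern appears in the randomised truncation of quantum states by Harrow, Lowe and Witteveen (2025), whose loss depends only on second moments.

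Mallat and Zeitouni (2011) asked whether principal components are the best basis for $K$-term approximation of a Gaussian vector in mean square. Litvak and Tikhomirov (2018) proved this up to a constant; see also Gao, Ji and Liu (2026). Theorem 1 gives the corresponding statement for approximation in law.

**Organisation.** Section 2 defines the samplers and Section 3 states the bounds. Section 4 counts diffusion steps, Section 5 gives extensions, and Section 6 concludes. The appendix contains all proofs.

## 2 Problem Setup and Sparse Sampler

### 2.1 Data model

The data $X\in\mathbb R^d$ are centred, with covariance $C$ and eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$. For a resolution $\eta>0$, put
$$x_i=\sigma_i^2/\eta^2,\qquad g_i=x_i/(1+x_i).$$
Throughout, $Z$ is a standard Gaussian vector independent of everything else. The target is $q^\eta=\mathrm{Law}(X+\eta Z)$.

**Assumption 1 (Bounded kurtosis).** For some $L\ge1$ and all $u\in\mathbb R^d$, $\ \mathbb E\langle u,X\rangle^4\le L(u^\top Cu)^2$.

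Gaussian data satisfy this with $L=3$.

**Assumption 2 (Power-law spectrum).** For some $\beta>1/2$ and $0<c_{\rm sp}\le C_{\rm sp}$, we have $c_{\rm sp}i^{-\beta}\le\sigma_i^2\le C_{\rm sp}i^{-\beta}$ for all $i\le d$. Moreover $k:=(C_{\rm sp}/\eta^2)^{1/\beta}\ge1$.

### 2.2 Sparse samplers

**Definition 1.** A *sparse sampler* consists of an orthonormal basis of $\mathbb R^d$ and a random vector $W$. It outputs $W+\eta Z$. Its *budget* is the expected number of nonzero coordinates of $W$ in that basis. Its *error* is $\mathrm{TV}(\mathrm{Law}(W+\eta Z),q^\eta)$.

The basis and the law of $W$ may depend on the data law and on $\eta$. No independence or moment condition is placed on $W$. The truncated samplers of KML are the case in which the support is fixed.

**The randomised sampler.** For $t\in(0,1]$, set
$$
p_i=\begin{cases}\min\{1,\ 2(x_i^4/t)^{1/3}\},&x_i\ge t,\\ 0,&x_i<t.\end{cases}\tag{1}
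$$
In the principal-component basis, draw the coordinates $W_i$ independently. With probability $p_i$ let $W_i\sim\mathcal N(0,\sigma_i^2/p_i)$, and otherwise let $W_i=0$. The support can be drawn first, so only the selected coordinates have to be generated.

## 3 Sharp Bounds on Sparse Truncation

### 3.1 The cost of sparse truncation

Define
$$\varphi_t(x)=\min\{t,\ t^{2/3}x^{4/3},\ x^2\},\qquad \Phi_t=\sum_{i\le d}\varphi_t(x_i).$$

**Theorem 1 (Cost of sparse truncation).** *Let $t\in(0,1]$.*

*(a) For Gaussian data, the sampler (1) has budget at most $2\Phi_t/t$ and error at most $\sqrt{\Phi_t/8}$.*

*(b) Under Assumption 1, every sparse sampler with budget $K$ and error $\varepsilon$ satisfies*
$$\varepsilon^2+tK\ \ge\ c_L\min\{1,\Phi_t\},$$
*where $c_L>0$ depends only on $L$.*

The choice $W=0$ has $\varepsilon^2+tK\le1$. Hence for Gaussian data $\inf(\varepsilon^2+tK)\asymp\min\{1,\Phi_t\}$, with universal constants.

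The three terms of $\varphi_t$ correspond to three ways of treating a coordinate. Keeping it costs $t$, and dropping it costs about $x^2$. Keeping it with probability $p$ costs about $tp+x^4/p^2$, whose minimum is of order $t^{2/3}x^{4/3}$. A fixed subspace offers only the first two options.

Part (b) rests on the idea that a sparse vector with the right covariance must have large fourth moments. Total variation does not control moments in general. The next lemma shows that after smoothing it does control clipped versions of them, with no dependence on dimension and no logarithmic loss.

**Lemma 1 (Moment transfer).** *There is a universal $B\ge1$ with the following property. Let $m\in\{2,4\}$, let $f_1,\dots,f_n\in\mathbb R^d$ satisfy $\sum_{j,l}\langle f_j,f_l\rangle^m\le1$, and put $S(w)=\sum_j\langle f_j,w\rangle^m$. Then any random vectors $U,V$ satisfy*
$$\mathbb E\min\{1,S(U)\}\le B\Bigl(\mathbb E\min\{1,S(V)\}+\mathrm{TV}(U+Z,V+Z)\Bigr).$$

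To prove (b), we build two quadratic forms and a quartic form from $C$ and the sampler's basis. A pointwise inequality links them to the support of $W$, and Lemma 1 transfers their sizes between $X$ and $W$.

### 3.2 How many directions must be kept

Write $R=k/\varepsilon^2$ and
$$
K_\beta(\varepsilon)=\begin{cases}
k\,R^{1/(4\beta-1)},&\beta>3/4,\\
k\,R^{1/2}(\log R)^{3/2},&\beta=3/4,\\
k\,R^{(1-\beta)/(2\beta-1)},&1/2<\beta<3/4.
\end{cases}
$$

**Theorem 2 (Number of retained directions).** *Let Assumptions 1 and 2 hold and let $0<\varepsilon\le\varepsilon_0$. Here $\varepsilon_0$ and the implicit constants depend only on $\beta$, $c_{\rm sp}/C_{\rm sp}$ and $L$.*

*(a) Sufficiency. For Gaussian data and every $d$, some sparse sampler has error at most $\varepsilon$ and never retains more than $O(K_\beta(\varepsilon))$ coordinates.*

*(b) Necessity. Suppose that $d\ge K_\beta(\varepsilon)$ if $\beta>3/4$, and that $d\ge kR^{1/(2\beta-1)}$ otherwise. Then every sparse sampler with error at most $\varepsilon$ has budget $\Omega(K_\beta(\varepsilon))$.*

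A fixed subspace needs dimension of order $kR^{1/(2\beta-1)}$, so the saving is a power of $R$ for every $\beta>1/2$. At fixed resolution the counts compare as follows.

| $\beta$ | Fixed subspace (KML) | Sparse sampler |
|---|---|---|
| $2/3$ | $\varepsilon^{-6}$ | $\varepsilon^{-2}$ |
| $1$ | $\varepsilon^{-2}$ | $\varepsilon^{-2/3}$ |
| $3/2$ | $\varepsilon^{-1}$ | $\varepsilon^{-2/5}$ |
| $2$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-2/7}$ |

The ratio $K_\beta/k$ still tends to infinity with $R$. KML's conclusion that $O(k)$ directions are too few therefore holds for every selection rule in every orthonormal basis.

## 4 Diffusion Sampling Complexity

Given its support, the sampler (1) has to draw a Gaussian vector. The variances of this vector are all at least $\eta^2(t/8)^{1/4}$, because rarely selected coordinates are scaled up. One diffusion noise level thus serves all supports.

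**Corollary 1 (End-to-end complexity).** *Let the data be Gaussian and satisfy Assumption 2 with $\beta>1$. Fix $\eta$ and the spectral constants, and let $\varepsilon\le\varepsilon_0$. With exact scores, error $\varepsilon$ is reached by $\widetilde O(\varepsilon^{-8\beta/(4\beta-1)})$ reverse steps on $O(\varepsilon^{-2/(4\beta-1)})$ coordinates.*

KML obtain $\widetilde O(\varepsilon^{-4\beta/(2\beta-1)})$ steps on $O(\varepsilon^{-2/(2\beta-1)})$ coordinates from the same type of convergence bound. We make no optimality claim for the number of steps.

## 5 Extensions Beyond the Gaussian and Orthonormal Model

**Independent non-Gaussian components.** The upper bound needs only three matched moments per coordinate.

**Proposition 1.** *Suppose the principal components $X_i$ are independent and $\mathbb EX_i^8\le L'\sigma_i^8$. For each $t\in(0,1]$, some sparse sampler has budget at most $2\Phi_t/t$ and error $O_{L'}(\sqrt{\Phi_t})$. Under Assumption 2, both parts of Theorem 2 hold for such data, with constants that also depend on $L'$.*

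**Mixtures of few subspaces.** KML also consider samplers that choose among several subspaces. The next bound limits what a short list can do.

**Proposition 2.** *Let the data be Gaussian, and let $W$ take values in a union of $M$ arbitrary subspaces of dimension at most $K$. Then the error is at least*
$$1-2\sqrt M\,\exp\Bigl(-\tfrac1{16}\sum_{i>K}g_i^2\Bigr).$$

Take $\beta>3/4$, a fixed $\varepsilon\le1/2$, $K\asymp K_\beta(\varepsilon)$ and $d\ge2K$. The sum is then of order $\sqrt K$. As $k\to\infty$, attaining the count of Theorem 2 requires $e^{\Omega(\sqrt K)}$ different supports.

**Overcomplete dictionaries.** The basis in the lower bound cannot be replaced by an arbitrary dictionary.

**Proposition 3.** *Let the data be Gaussian, let $0<\varepsilon\le1/2$, and let $K\ge\sum_i\log(1+x_i)$ be a positive integer. There are a dictionary of $K\lceil K/\varepsilon^2\rceil$ vectors and a random linear combination $W$ of $K$ of them with error at most $\varepsilon$.*

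Under Assumption 2 with $\beta>1$, the sum is at most $k\int_0^\infty\log(1+u^{-\beta})\,du=O(k)$.

## 6 Discussion and Conclusion

For Gaussian data, redrawing the retained coordinates lowers the count of KML by a polynomial factor. Independent selection of principal components achieves, up to constants, all the saving available in any orthonormal basis.

**What this means in practice.** Weak directions should be selected with probability proportional to $x_i^{4/3}$ and rescaled to preserve their variance. Take $x_i=(16/i)^{3/2}$, one of the spectra tested by KML, and truncation error $0.01$. Their sufficient condition asks for $1600$ directions. With $t=8x_{134}^4$, the sampler (1) has $p_i\le\min\{1,(134/i)^2\}$ and retains at most $268$ directions on average. The coordinatewise bounds of Appendix B.1 give divergence below $2\cdot10^{-4}$, hence error below $0.01$.

**Scope and limitations.** The upper bounds require independent principal components. For other data of bounded kurtosis we prove only the lower bound, whose constant is not optimised. The guarantee concerns the smoothed law, not the reconstruction of a given sample. Score learning is not analysed, and we report no experiments.

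**Further directions.** It remains to determine the count for dictionaries whose size lies between a single basis and the construction of Proposition 3. It is also open which dependent data admit the saving.

# Appendix

Appendix A proves Lemma 1, Appendix B proves the two theorems, and Appendix C proves the remaining statements. After rescaling, we take $\eta=1$ throughout.

## A Proof of the Moment Transfer Lemma

It suffices to find $\phi:\mathbb R^d\to[-1,1]$ such that $h(w)=\mathbb E\phi(w+Z)$ satisfies
$$h(w)\asymp\min\{1,S(w)\}\quad\text{for all }w,\tag{2}$$
with universal constants. The lemma then follows from $|\mathbb Eh(U)-\mathbb Eh(V)|\le2\,\mathrm{TV}(U+Z,V+Z)$.

**The test.** We use the standard device of splitting one Gaussian observation into several independent ones. Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors with average $\bar\xi$, and put $\zeta_a=\sqrt m(\xi_a-\bar\xi)$. A covariance computation shows that the vectors $Z_a=Z+\zeta_a$ are independent $\mathcal N(0,mI)$.

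For a small universal $\delta>0$, define
$$T(y_1,\dots,y_m)=\delta\sum_j\prod_{a=1}^m\langle f_j,y_a\rangle,\qquad \phi(y)=\mathbb E\tanh T(y+\zeta_1,\dots,y+\zeta_m).$$
Fix $w$ and put $s=\delta S(w)$. For $u\in[0,1]^m$, let
$$F(u)=T(u_1w+Z_1,\dots,u_mw+Z_m).$$
Then $h(w)=\mathbb E\tanh F(1,\dots,1)$.

**Contractions.** Insert $w$ in $r$ slots of $T$. By Hölder's inequality, the remaining tensor has squared Frobenius norm
$$\delta^2\sum_{j,l}\bigl(\langle f_j,w\rangle\langle f_l,w\rangle\bigr)^r\langle f_j,f_l\rangle^{m-r}\le\delta^2S(w)^{2r/m}.$$
Now fill the other slots with the corresponding $Z_a$. By Gaussian hypercontractivity, the resulting variable has $L^4$ norm
$$\lesssim s^{r/m}\delta^{1-r/m}.\tag{3}$$
For $I\subseteq\{1,\dots,m\}$, let $\partial_I$ denote differentiation once in each $u_a$ with $a\in I$. Every term in the multilinear expansion of $\partial_IF$ has $r\ge|I|$. Therefore
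$$\|\partial_IF(u)\|_{L^4}\lesssim s^{|I|/m}(s+\delta)^{1-|I|/m},\qquad \partial_{\{1,\dots,m\}}F=s.\tag{4}$$

**Small $s$.** If $u_a=0$, replacing $Z_a$ by $-Z_a$ changes the sign of $F$, so $\mathbb E\tanh F(u)=0$. Integrating once in each variable and applying the chain rule gives
$$h(w)=\int_{[0,1]^m}\sum_\pi\mathbb E\Bigl[\tanh^{(|\pi|)}(F)\prod_{I\in\pi}\partial_IF\Bigr]du,$$
where $\pi$ runs over the partitions of $\{1,\dots,m\}$.

The one-block partition contributes $s\,\mathbb E\tanh'(F)$. Since $|\tanh'(v)-1|\le|v|$, this equals $s+O(s(s+\delta))$ by (4) with $I=\emptyset$. The derivatives of $\tanh$ are bounded, so by (4) and Hölder's inequality a partition with $\ell\in\{2,3,4\}$ blocks contributes $O(s(s+\delta)^{\ell-1})$. Hence there is a universal $B_1\ge1$ such that
$$|h(w)-s|\le B_1s(s+\delta)\quad\text{whenever }s+\delta\le1.$$
Put $s_0=1/(4B_1)$ and require $\delta\le s_0$. Then $s/2\le h(w)\le3s/2$ for $s\le s_0$.

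**Large $s$.** Let $s>s_0$. The difference $F(1,\dots,1)-s$ consists of the terms with $r\le m-1$. By (3), its $L^2$ norm is $O(s(\delta/s_0)^{1/m})$. Chebyshev's inequality gives
$$h(w)\ge\tanh(s_0/2)-2\,\mathbb P\bigl(F(1,\dots,1)<s/2\bigr)\ge\tanh(s_0/2)-O\bigl((\delta/s_0)^{2/m}\bigr).$$
Fix $\delta$ so small that the right side is at least $\frac12\tanh(s_0/2)$. Since also $h\le1$, this proves (2). ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1(a)

For $x\ge t$ we have $\varphi_t(x)=t\min\{1,(x^4/t)^{1/3}\}$. Thus $p_i\le2\varphi_t(x_i)/t$, which gives the budget.

The output and the target are product laws, so their Kullback–Leibler divergence is a sum over coordinates. Fix a coordinate and drop its index. If $p=1$, it contributes zero. If $p=0$, then $x<t$ and it contributes
$$\tfrac12\Bigl(\log(1+x)-\frac{x}{1+x}\Bigr)\le\frac{x^2}4=\frac{\varphi_t(x)}4.$$

If $0<p<1$, the output is a mixture of the laws $\mathcal N(0,1+V)$, where $V=x/p$ with probability $p$ and $V=0$ otherwise. Note that
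$$x\le x/p=\tfrac12(t/x)^{1/3}\le\tfrac12.$$
Put $a=(V-x)/(1+x)$. Then $\mathbb Ea=0$, $|a|\le1/2$ and $\mathbb Ea^2\le x^2/p$. With $a'$ an independent copy of $a$, a Gaussian integral gives the $\chi^2$-divergence from $\mathcal N(0,1+x)$:
$$\chi^2=\mathbb E(1-aa')^{-1/2}-1=\sum_{n\ge2}\binom{2n}{n}4^{-n}(\mathbb Ea^n)^2\le\frac38(\mathbb Ea^2)^2\sum_{n\ge2}4^{2-n}\le\frac{x^4}{2p^2}=\frac{\varphi_t(x)}8.$$
Since $\mathrm{KL}\le\chi^2$, the total divergence is at most $\Phi_t/4$. Pinsker's inequality completes the proof. ∎

### B.2 Proof of Theorem 1(b)

Work in the coordinates of the sampler's basis. Set
$$\kappa=\frac1{96B^2L^2},\qquad \rho=\frac{\kappa^3}{32BL},$$
and define on $[0,\infty)$
$$\alpha(x)=\min\{x,\ t^{2/3}x^{1/3},\ t^{3/4}\},\qquad\psi(x)=x\alpha(x),\qquad\omega(s)=\min\{s,\ t\sqrt s,\ t^{3/2}\}.$$
The function $\alpha$ is nondecreasing, $\psi$ is an increasing bijection, and $\omega$ is concave. The breakpoints of $\alpha$ are $t$ and $t^{1/4}$, and those of $\omega$ are $t^2$ and $t$. Checking the three ranges gives
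$$\varphi_t=\min\{t,\psi\},\qquad\alpha^2=\omega\circ\psi,\qquad t^{3/2}s\le\omega(s)\max\{t,s\}.\tag{5}$$

**Step 1: reduction to rarely used coordinates.** Delete every coordinate $j$ with $\mathbb P(W_j\ne0)>\rho$. There are $r\le K/\rho$ of them. Let $\Gamma$ be the covariance of the remaining coordinates of $X$. By Cauchy interlacing, the $i$-th largest eigenvalue of $\Gamma$ is at least $x_{i+r}$. Hence
$$\Phi_t\le tK/\rho+\Psi,\qquad\Psi:=\operatorname{tr}\psi(\Gamma).$$
It therefore suffices to prove $\min\{1,\Psi\}\lesssim_L\varepsilon^2+tK$.

If $\Psi>1$, multiply both $X$ and $W$ by the factor $\theta<1$ for which $\operatorname{tr}\psi(\theta^2\Gamma)=1$. This does not increase the error, because $\theta w+Z$ is obtained in law by scaling $w+Z$ and adding independent noise. Deleting coordinates does not increase the error either. Both operations preserve Assumption 1 and do not increase the budget.

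We may thus assume that $X$ has covariance $\Gamma$, that $0<\Psi\le1$, and that $\mathbb P(W_j\ne0)\le\rho$ for all $j$. The error is at most $\varepsilon$ and the budget is at most $K$.

**Step 2: weights.** Put
$$A=\alpha(\Gamma),\qquad\psi_j=\psi(\Gamma)_{jj},\qquad\gamma_j=\sqrt{\omega(\psi_j)},\qquad t_j=\max\{t,\psi_j\}.$$
Then $\sum_j\psi_j=\Psi$. If $\psi_j=0$ then $Ae_j=0$, and we omit $j$ from the sums below. We claim that
$$(A^2)_{jj}\le\gamma_j^2\le\psi_j,\qquad\gamma_j\Gamma_{jj}\le2\psi_j,\qquad(A\Gamma A)_{jj}^2\le\gamma_j^2t_j\psi_j.\tag{6}$$
Let $\mu_j$ be the spectral probability measure of $\Gamma$ at $e_j$, so that $f(\Gamma)_{jj}=\int f\,d\mu_j$.

- The first claim follows from Jensen's inequality for $\omega$, together with $\alpha^2=\omega\circ\psi$ and $\omega(s)\le s$.
- For the second, let $y=\psi^{-1}(\psi_j)$, so that $\gamma_j=\alpha(y)$. Monotonicity of $\alpha$ gives $\alpha(y)\lambda\le\psi(y)+\psi(\lambda)$ for all $\lambda\ge0$. Integrate this against $\mu_j$.
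- For the third, $(A\Gamma A)_{jj}=\int\alpha\psi\,d\mu_j\le t^{3/4}\psi_j$. Square and apply the last part of (5).

**Step 3: three forms.** Define
$$S_1(w)=w^\top Aw,\qquad S_2(w)=\sum_j\gamma_jw_j^2,\qquad S_3(w)=\sum_j\frac{(Aw)_j^4}{\gamma_j^2t_j}.$$
Each has the form $\sum_j\langle f_j,w\rangle^m$. We check that $\sum_{j,l}\langle f_j,f_l\rangle^m\le\Psi$ in each case.

For $S_1$ this sum is $\operatorname{tr}A^2$, and for $S_2$ it is $\sum_j\gamma_j^2$. Both are at most $\Psi$ by (6). For $S_3$, use $(A^2)_{jl}^2\le(A^2)_{jj}(A^2)_{ll}\le\gamma_j^2\gamma_l^2$ and $\alpha^4\le t^2\psi$ to get
$$\sum_{j,l}\frac{(A^2)_{jl}^4}{\gamma_j^2\gamma_l^2t_jt_l}\le\frac1{t^2}\sum_{j,l}(A^2)_{jl}^2=\frac{\operatorname{tr}A^4}{t^2}\le\Psi.$$
So Lemma 1 applies to $S_1/\sqrt\Psi$, $\kappa S_2/\sqrt\Psi$ and $\kappa S_3/\sqrt\Psi$.

By (6) and Assumption 1,
$$\mathbb ES_1(X)=\Psi,\qquad\mathbb ES_2(X)\le2\Psi,\qquad\mathbb ES_3(X)\le L\Psi.\tag{7}$$
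Since $S_1$ is a sum of squares of linear forms, Minkowski's inequality gives $\mathbb ES_1(X)^2\le L\Psi^2$. The Paley–Zygmund inequality then yields $\mathbb P(S_1(X)\ge\Psi/2)\ge1/(4L)$. As $\Psi\le1$,
$$\mathbb E\min\{1,S_1(X)/\sqrt\Psi\}\ge\frac{\sqrt\Psi}{8L}.\tag{8}$$

**Step 4: the pointwise inequality.** For each $j$ with $w_j\neq0$,
$$|w_j(Aw)_j|=\bigl(\kappa\gamma_jw_j^2\bigr)^{1/2}\Bigl(\frac{\kappa(Aw)_j^4}{\gamma_j^2t_j}\Bigr)^{1/4}\bigl(\kappa^{-3}t_j\bigr)^{1/4}.$$
A weighted geometric mean is at most the sum of its arguments. Summing over the support of $w$ gives
$$S_1(w)\le\kappa S_2(w)+\kappa S_3(w)+\kappa^{-3}\sum_jt_j\mathbf 1\{w_j\ne0\}.\tag{9}$$
Since $t_j\le t+\psi_j$, the last sum has expectation at most $tK+\rho\Psi$ at $w=W$.

**Step 5: conclusion.** Divide (9) by $\sqrt\Psi$ and use the subadditivity of $\min\{1,\cdot\}$. Apply Lemma 1 with $(U,V)=(W,X)$ to the first two terms, and then use (7):
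$$\mathbb E\min\Bigl\{1,\frac{S_1(W)}{\sqrt\Psi}\Bigr\}\le B\bigl(2\varepsilon+3L\kappa\sqrt\Psi\bigr)+\frac{tK+\rho\Psi}{\kappa^3\sqrt\Psi}.$$
Next apply Lemma 1 to $S_1/\sqrt\Psi$ with $(U,V)=(X,W)$, and use (8):
$$\frac{\sqrt\Psi}{8L}\le3B^2\varepsilon+\Bigl(3B^2L\kappa+\frac{B\rho}{\kappa^3}\Bigr)\sqrt\Psi+\frac{BtK}{\kappa^3\sqrt\Psi}.$$
The bracket equals $1/(16L)$. One of the other two terms on the right is therefore at least $\sqrt\Psi/(32L)$. Hence $\Psi\lesssim_L\varepsilon^2$ or $\Psi\lesssim_LtK$. ∎

### B.3 Proof of Theorem 2

By Assumption 2, $(c_{\rm sp}/C_{\rm sp})(k/i)^\beta\le x_i\le(k/i)^\beta$. For $\varepsilon\le1/2$, put $t_*(\varepsilon)=\varepsilon^2/K_\beta(\varepsilon)\le1$. The table lists $t_*$ and defines a function $H$.

| | $\beta>3/4$ | $\beta=3/4$ | $\beta<3/4$ |
|---|---|---|---|
| $t_*$ | $R^{-4\beta/(4\beta-1)}$ | $(R\log R)^{-3/2}$ | $R^{-\beta/(2\beta-1)}$ |
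| $H(t)$ | $t^{1-1/(4\beta)}$ | $t^{2/3}\log(e/t)$ | $t^{2-1/\beta}$ |

In each case $kH(t_*)\asymp\varepsilon^2$.

*Part (a).* Let $u_1=t^{-1/(4\beta)}$ and $u_2=t^{-1/\beta}$. Since $\varphi_t$ is nondecreasing,
$$\Phi_t\le k\int_0^\infty\varphi_t(u^{-\beta})\,du=k\Bigl(tu_1+t^{2/3}\int_{u_1}^{u_2}u^{-4\beta/3}du+\frac{t^2u_2}{2\beta-1}\Bigr)\lesssim kH(t).$$
The ratio $H(at)/H(t)$ tends to zero as $a\to0$, uniformly in $t\le1$. So for a small constant $a$, the choice $t=at_*$ gives $\Phi_t\le\varepsilon^2$. By Theorem 1(a), the error is at most $\varepsilon/2$ and the budget is at most $2K_\beta/a$.

The support size is a sum of independent Bernoulli variables. By Chernoff's bound, it exceeds any $n\ge12K_\beta/a$ with probability at most $2^{-n}$. Take
$$n=12K_\beta/a+\log_2(2/\varepsilon)=O(K_\beta),$$
and replace $W$ by $0$ when its support is larger than $n$. This adds at most $\varepsilon/2$ to the error.

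*Part (b).* We first show that $\Phi_{t_*(\varepsilon)}\ge c_1\varepsilon^2$ whenever $\varepsilon\le1/2$ and the condition on $d$ holds. The envelope costs only a constant, since $\varphi_t(bx)\ge b^2\varphi_t(x)$ for $b\le1$.

- If $\beta>3/4$, each $i\le K_\beta$ has $(k/i)^\beta\ge t_*^{1/4}$ and contributes $\gtrsim t_*$.
- If $\beta<3/4$, each $i\le kR^{1/(2\beta-1)}$ has $(k/i)^\beta\ge t_*$ and contributes $\gtrsim t_*^2$.
- If $\beta=3/4$, each $i\in[kR,kR^2]$ has $t_*\le(k/i)^\beta\le t_*^{1/4}$ and contributes $\gtrsim t_*^{2/3}k/i$.

In each case these indices are at most $d$, and their total contribution is $\gtrsim k/R=\varepsilon^2$.

Choose a constant $b\ge1$ with $c_Lc_1b^2\ge2$. Then choose $\varepsilon_0$ with $b\varepsilon_0\le1/2$ and $2\varepsilon_0^2\le c_L$. The condition on $d$ remains true with $b\varepsilon$ in place of $\varepsilon$. Theorem 1(b) at $t=t_*(b\varepsilon)$ now gives $\varepsilon^2+tK\ge2\varepsilon^2$. Hence
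$$K\ge K_\beta(b\varepsilon)/b^2\gtrsim K_\beta(\varepsilon).\qquad∎$$

## C Proofs for Sections 4 and 5

### C.1 Proof of Corollary 1

We use Theorem 2 of Chen et al. (2023) in the following form. Let $\nu$ be a law on $\mathbb R^r$ with second moment $m_2^2$, whose scores along the standard Ornstein–Uhlenbeck flow are $1$-Lipschitz. With exact scores, horizon $T$ and step size $h=T/N\lesssim1$, the reverse sampler has total-variation error
$$\lesssim e^{-T}\sqrt{\mathrm{KL}(\nu\|\mathcal N(0,I))}+\bigl(\sqrt{rh}+m_2h\bigr)\sqrt T.$$

Take the sampler of Theorem 2(a) at accuracy $\varepsilon/2$. Its support has size at most $K\asymp\varepsilon^{-2/(4\beta-1)}$, and $t\asymp\varepsilon^2/K$. By (1), every selected coordinate has variance at least $\tau=(t/8)^{1/4}$ and at most $\max\{x_i,1/2\}$.

Condition on the support and divide by $\sqrt\tau$. The resulting Gaussian $\nu$ has covariance at least $I$, so its scores are $1$-Lipschitz along the flow. Since $\sum_ix_i=O(1)$,
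$$2\,\mathrm{KL}(\nu\|\mathcal N(0,I))\le m_2^2\lesssim K/\tau\lesssim K(K/\varepsilon^2)^{1/4}.$$
Thus $T\asymp\log(1/\varepsilon)$ and $N\asymp T^2K/\varepsilon^2$ give error at most $\varepsilon/2$ for every support. Averaging over supports and adding noise preserve this bound. ∎

### C.2 Proof of Proposition 1

Select coordinates independently with the probabilities (1). Fix a coordinate and drop its index. Constants below depend only on $L'$.

If $p=1$, let $W$ have the law of $X$. If $p=0$, let $W=0$, and put $a=x$ and $n_0=1$.

If $0<p<1$, put $a=x^2/p$ and $n_0=3$. When the coordinate is selected, draw it from the centred law on the two roots of
$$w^2-(\mathbb EX^3/x)\,w-x/p=0.$$
Then $\mathbb EW^2=x$ and $\mathbb EW^3=\mathbb EX^3$. The roots are $O(\sqrt{x/p})$, and $x/p\le1/2$.

In both cases with $p<1$ we have $x\le1$ and $a^2\le\varphi_t(x)$. The moments of $X$ and $W$ agree up to order $n_0$, and for a constant $b$,
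$$\mathbb E|X|^{n_0+1}\lesssim a,\qquad\mathbb P(|X|>1)\le\mathbb EX^{2n_0+2}\lesssim a^2,\qquad\mathbb E|W|^n\le b^na\quad(n>n_0).$$
Consequently $\Delta_n=\mathbb E[X^n\mathbf 1\{|X|\le1\}]-\mathbb EW^n$ satisfies $|\Delta_n|\le b^{n+1}a$ for all $n\ge0$, after enlarging $b$.

The density of $X+Z$ relative to $\gamma=\mathcal N(0,1)$ is $r(y)=\mathbb Ee^{yX-X^2/2}$. Write $r=r_0+r_1$ according to whether $|X|\le1$ or $|X|>1$. Let $r'$ be the relative density of $W+Z$. Jensen's inequality gives $r'\ge e^{-1/2}$. Expanding $r_0-r'$ in Hermite polynomials,
$$\int(\sqrt r-\sqrt{r'})^2d\gamma\le2\int r_1\,d\gamma+2\sqrt e\int(r_0-r')^2d\gamma=2\,\mathbb P(|X|>1)+2\sqrt e\sum_n\frac{\Delta_n^2}{n!}\lesssim a^2.$$
Squared Hellinger distance is subadditive over products and bounds squared total variation. The error is therefore $O(\sqrt{\Phi_t})$.

Independence gives Assumption 1 with $L=\max\{3,\sqrt{L'}\}$. The proof in Appendix B.3 then applies with adjusted constants. ∎

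### C.3 Proof of Proposition 2

Let $E$ be one of the subspaces. On $E^\perp$, let $p$ be the standard Gaussian density and $q$ the marginal density of the target. The Bhattacharyya coefficient of $\mathcal N(0,1)$ and $\mathcal N(0,1+x)$ is
$$\Bigl(1-\frac{x^2}{(2+x)^2}\Bigr)^{1/4}\le e^{-g^2/16},\qquad g=\frac x{1+x}.$$
By interlacing, $\int\sqrt{pq}\le\varrho:=\exp(-\sum_{i>K}g_i^2/16)$.

Let $D_E$ be the set of points whose projection on $E^\perp$ satisfies $p>Mq$. Its probability under the target is at most $\varrho/\sqrt M$. For every $w\in E$, the vector $w+Z$ lies outside $D_E$ with probability at most $\varrho\sqrt M$. The union of the $M$ sets $D_E$ thus has probability at least $1-\varrho\sqrt M$ under the output, and at most $\varrho\sqrt M$ under the target. ∎

### C.4 Proof of Proposition 3

We apply a soft-covering argument (Wyner, 1975) to a sparse superposition code (Joseph and Barron, 2012). Let $n=\lceil K/\varepsilon^2\rceil$, and draw independent vectors $\xi_{l,j}\sim\mathcal N(0,C)$ for $l\le K$ and $j\le n$. Set
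$$W=K^{-1/2}\sum_{l\le K}\xi_{l,J_l},$$
where the indices $J_l$ are independent and uniform on $\{1,\dots,n\}$.

Two independent index sequences agree in a fraction $\theta$ of their positions, where $K\theta\sim\mathrm{Bin}(K,1/n)$. Given the sequences, the two resulting vectors are jointly Gaussian over the draw of the dictionary, with correlation $\theta$. After independent noise is added to each, their $i$-th principal coordinates have correlation $\theta g_i$.

If $p_r$ is the standard bivariate normal density with correlation $r$, and $q$ is its marginal, then $\int p_r(y,y)/q(y)\,dy=1/(1-r)$. Averaging the $\chi^2$-divergence from the target over dictionaries therefore gives
$$1+\mathbb E\chi^2=\mathbb E\prod_i\frac1{1-\theta g_i}\le\mathbb E\prod_i(1+x_i)^\theta\le\mathbb Ee^{K\theta}=\Bigl(1+\frac{e-1}n\Bigr)^K\le1+4\varepsilon^2.$$
The first inequality uses $(1-g)^\theta\le1-\theta g$. Some dictionary has $\chi^2\le4\varepsilon^2$, and for it $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le\varepsilon$. ∎
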